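# Joint Learning of Agent Behaviors and Mechanisms and Its Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms for sponsored search and crowdsourcing learn how their agents respond to feedback in order to decide which mechanism to run next. Existing guarantees for this task require the joint behavior of the agents to mix, which can take exponentially many rounds in the number $N$ of agents. Without mixing, the next mechanism starts from a state that may remember the sampling noise in the training data. In this paper, we determine the cost of this dependence up to logarithmic factors. To choose among $K\le 2^N$ mechanisms one whose revenue over the next $L$ rounds is within $\epsilon$ of the best, $\tilde\Theta(L\sqrt{N\log K}/\epsilon^2)$ logged rounds are necessary and sufficient. In contrast, every method that first fits a behavior model and then evaluates mechanisms on it needs $\tilde\Omega(LN/\epsilon^2)$ rounds to forecast even a single mechanism. Our algorithm runs in polynomial time, uses the mechanisms only through simulation, and outputs an ordinary behavior model. It rests on a gradient, integrated along the segment from the current model to the unknown true model, which can be estimated from the log and has norm independent of $N$. The lower bounds hold for binary agents in a stationary system whose mechanism and user distribution are known to the learner.

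## 1 Introduction

Many Internet services are repeated interactions among a platform, randomly arriving users, and a population of agents. In each round, the mechanism of the platform turns the users' requests and the agents' behaviors into revenue, and into feedback for each agent. The agents then revise their behaviors.

Tian et al. (2014) modeled this process as a Markov Chain in Random Environments (MCRE). They proved a generalization bound for empirical risk minimization (ERM) in *agent behavior prediction* (ABP). They closed by posing the problem for which prediction is needed in the first place: learning the behavior model and the mechanism together. We study this *joint learning* problem for a system that is already running. The platform holds one log, cannot reset its agents, and must decide what to do from the state in which the log ends.

### 1.1 Examples of Joint Learning

In sponsored search, a search engine may compare several reserve prices for the coming month. The revenue of each depends on today's bids, and on how every advertiser will react to the resulting clicks and charges.

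In crowdsourcing, a platform may compare task assignment rules. The outcome depends on the present availability and effort of the workers, which have been shaped by the same ratings and payments that make up the training data.

ABP itself is a third example. Here the candidates are predictors, the horizon is one round, and the revenue is one minus the prediction loss.

### 1.2 Generalization Analysis for Joint Learning

The usual procedure has two stages: fit a behavior model, then simulate each mechanism on it (He et al. 2013). The analyses of Tian et al. (2014) and Li et al. (2015) use the mixing parameters of the joint chain. These can be exponentially bad in $N$ even when each agent alone is as well behaved as possible, because the feedback couples the agents.

Estimating each agent separately avoids the mixing parameters, but another difficulty remains. Informally, after $T$ rounds each agent is estimated with error about $T^{-1/2}$. The current state can be correlated with these errors. They may then add up to $N/\sqrt T$ in a quantity whose natural fluctuation is only $\sqrt N$. This suggests that about $N$ rounds are needed, as many as it takes to learn the entire joint transition law. We show that this is correct for all two-stage methods, and wrong for joint learning.

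### 1.3 Related Work

Li et al. (2015) give the closest analysis of behavior and mechanism learning. They study stationary revenue under uniform ergodicity. We study revenue over a finite horizon from the current state, which remains meaningful when the system does not mix.

Our model is a factored Markov decision process. Model-based bounds for such processes are polynomial in the number of factors (Kearns and Koller 1999; Hallak et al. 2015; Tian, Qian, and Sra 2020). In our setting, estimating every factor gives $O(LN/\epsilon^2)$ rounds. Value-aware model learning (Farahmand, Barreto, and Nikovski 2017) proposes fitting a model with its later use in mind. Our results quantify the best possible gain from doing so in an MCRE.

Han, Jana, and Wu (2021) predict Markov chains without mixing, and Voitovych et al. (2026) obtain classification bounds without mixing from simulators. Both pay for the Kullback–Leibler (KL) divergence of a model of the whole process, which here grows linearly in $N$. We borrow from the former the use of a random suffix of a stationary log.

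Adaptive data analysis also concerns questions that depend on the data (Dwork et al. 2015; Marchant and Rubinstein 2025). There the analyst sees only answers released by the learner, whereas our learner has no control over what the system remembers. Elder (2016) uses priors built from error-correcting codes to create large posterior uncertainty in one direction. Our lower bound uses that idea too.

Three further ingredients are known. Replaying logged transitions from queues appears in Mandel et al. (2016). Correcting a model on its worst query, with KL divergence as the potential, is due to Hardt and Rothblum (2010) and Hardt, Ligett, and McSherry (2012). Applied directly here, it would keep exponentially many weights. Integrating a derivative along an interpolation of product measures goes back to Owen (1972). Dimension-free estimates with an integrable singularity appear in Pisier (1986) and Ivanisvili, van Handel, and Volberg (2020).

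### 1.4 Our Results

In this summary, the parameters of a single agent are constants, $2\le K\le 2^N$, and $N$ is at least logarithmic in the other parameters.

First, we give a polynomial-time joint learner that needs $\tilde O(L\sqrt{N\log K}/\epsilon^2)$ rounds (Theorem 3.4 and Corollary 3.5). Its model forecasts all $K$ mechanisms from the current state, although the log may be far too short to learn the joint dynamics. A time-averaged guarantee holds even if the platform keeps changing its mechanism in response to the learned models.

Second, we prove that no learner can improve this bound in $N$, $K$, $L$ or $\epsilon$ by more than logarithmic factors (Theorem 4.4).

Third, we prove that every two-stage learner, including ERM over any model class, needs $\tilde\Omega(LN/\epsilon^2)$ rounds to forecast one mechanism. It also needs $\tilde\Omega(LN/\epsilon)$ rounds to choose between two (Theorem 4.5). Joint learning therefore gives a quadratic saving in the number of agents, and no more.

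## 2 Joint Learning of Behaviors and Mechanisms

In this section we describe how the data are generated and then state the learning problem.

### 2.1 Agent Behaviors: Markov Chain in Random Environments

There are $N$ agents, each with a finite behavior space $\mathbb B$, where $|\mathbb B|\ge2$, and a finite feedback space $\mathbb H$. In round $t$ the behavior profile is $b_t\in\mathbb B^N$, and the platform issues feedback $h_t\in\mathbb H^N$. Let $\mathcal F_t$ be the history up to and including $b_t$, with all earlier random choices of the platform and the learner. Agent $i$ has an unknown transition matrix $M^i_k$ for each $k\in\mathbb H$, and

$$P(b_{t+1}=y\mid \mathcal F_t,h_t)=\prod_{i=1}^N M^i_{h^i_t}(b^i_t,y^i).\tag{1}$$

In the MCRE of Tian et al. (2014), $h_t=\eta(u_t,b_t)$ for a fixed function $\eta$ and i.i.d. users $u_t$. Our lower bounds use this form. Our upper bound allows $h_t$ to be any randomized function of the history.

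We use per-agent, quantitative forms of their two assumptions.

**(A.1)** There are $\ell\ge1$ and $\rho>0$ such that every entry of $(M^i_k)^\ell$ is at least $\rho$, for all $i$ and $k$.

**(A.2)** There is $\alpha>0$ such that $P(h^i_t=k\mid\mathcal F_t)\ge\alpha$ for all $i,k,t$.

Put $\nu=\rho\alpha^{\ell+1}/(\ell+1)$. A constant $\nu$ is compatible with a joint mixing time exponential in $N$; see the remark in Section 4.1.

We call $\omega=(i,x,k)\in\Omega:=[N]\times\mathbb B\times\mathbb H$ a *row*. Row $\omega$ is *visited* in round $t$ if $(b_t^i,h_t^i)=(x,k)$, and its *response* is then $b^i_{t+1}$. A *behavior model* $q$ assigns a distribution $q_\omega$ on $\mathbb B$ to each row. The true model is $p_\omega=M^i_k(x,\cdot)$. The number of free parameters is
$$D=|\Omega|(|\mathbb B|-1),$$
which is linear in $N$.

### 2.2 Learning the Behavior Model and the Mechanism

We are given a horizon $L$ and $K$ candidate mechanisms. Candidate $a$ consists of a feedback function $\eta_a(u,b)$ and a revenue function $r_a$ with values in $[0,1]$. The revenue may depend arbitrarily on the starting profile and on the users, feedback and behaviors of the next $L$ rounds. Candidates need not satisfy (A.2). We assume that the learner can sample from the user distribution.

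Let $V_a(b;q)$ be the expected revenue of candidate $a$ from profile $b$ when the agents follow model $q$. The error of $q$ at $b$ is
$$\mathrm{err}(q,b)=\max_a|V_a(b;q)-V_a(b;p)|.$$
Given the log $(b_0,h_0,\dots,h_{T-1},b_T)$, we seek a model with small error at $b_T$, and a candidate $\hat a$ with small *regret*
$$\max_aV_a(b_T;p)-V_{\hat a}(b_T;p).$$

Throughout, $d=\ln(2eK)$. Table 1, at the end of the paper, collects the notation.

## 3 Generalization Bounds for Joint Learning

The main result of this section is Theorem 3.4. Its proof has three steps: (1) extracting independent tables of responses from the log; (2) computing from one table a direction of bounded norm that leads toward the true model; (3) showing that every inaccurate forecast uses up part of a small budget of KL divergence.

### 3.1 Constructing Independent Response Tables

Fix $\zeta\in(0,1)$, and define
$$W(n)=\left\lceil\frac{2n+8\ln(|\Omega|/\zeta)+1}{\nu}\right\rceil .$$

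**Lemma 3.1.** *Fix $t$ and $n$. For each row $\omega$, list its responses in rounds $t,\dots,t+W(n)-1$, and complete the list to an infinite sequence with independent draws from $p_\omega$. Conditionally on $\mathcal F_t$:*

1. *the entries of the completed lists are all independent, and those of row $\omega$ have law $p_\omega$;*
2. *with probability at least $1-\zeta$, every row is visited at least $n$ times.*

**Proof.** Draw an infinite i.i.d. list for every row in advance, independently of each other and of everything else. Run the system by answering each visit to a row with its first unused entry. That entry is independent of everything revealed so far, and distinct agents use distinct lists. Hence (1) holds and the process has the correct law. Given the run, the unused entries are still independent with their original laws. This proves the first claim.

For the second claim, split the rounds into intervals of length $\ell+1$, and fix $\omega=(i,x,k)$. Consider the event that agent $i$ receives feedback $k$ throughout an interval and has behavior $x$ in its last round. Summing over the agent's paths, (A.1) and (A.2) show that this event has conditional probability at least $\rho\alpha^{\ell+1}$ given the past.

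The number of visits therefore dominates a binomial variable with mean $\mu\ge\nu W(n)-1\ge 2n+8\ln(|\Omega|/\zeta)$. By the Chernoff bound, it is below $n\le\mu/2$ with probability at most $e^{-\mu/8}\le\zeta/|\Omega|$. A union bound over the rows finishes the proof. ∎

A *table* is an array $X\in\mathbb B^{\Omega\times[L]}$. It is a *$q$-table* if its entries are independent and $X_{\omega,j}\sim q_\omega$. Let $U$ be an independent sequence of $L$ users. Write $g_{a,b}(X,U)$ for the revenue obtained by running candidate $a$ from $b$ with users $U$, answering the $j$-th visit to row $\omega$ with $X_{\omega,j}$.

No row is visited more than $L$ times in such a run. The first part of the proof above therefore gives
$$V_a(b;q)=\mathbb E\,g_{a,b}(X,U)\qquad\text{for a $q$-table }X.\tag{2}$$
We call one evaluation of $g_{a,b}$ a *simulation*.

By Lemma 3.1, the rounds *after* time $t$ supply $p$-tables that are independent of $b_t$. So a forecast made at time $t$ can be checked later, for all candidates at once. We next show how to learn from a failed check.

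### 3.2 A Gradient Toward the Unknown Model

The value $V_a(b;q)$ is a polynomial of high degree in $q$. Its gradient at $q$ may say nothing about the direction of $p$. We instead average the gradient over the whole segment from $q$ to $p$. Although $p$ is unknown, one $p$-table lets us sample from every point of this segment.

Fix a function $g(X,U)\in[0,1]$ and a model $q$. Let $V(q')$ be the mean of $g$ on a $q'$-table. For a cell $z=(\omega,j)$, put $p_z=p_\omega$ and $q_z=q_\omega$. Let $X^{z\leftarrow y}$ be $X$ with its entry in cell $z$ replaced by $y$. Given a table $Y$, one *trial* consists of the following steps.

1. Draw $\theta$ uniformly from $[0,1)$, and draw users $U$.
2. Independently for each cell $z$, set $X_z=Y_z$ with probability $\theta$. Otherwise draw $X_z$ from $q_z$.
3. For every cell $z$ and every $y\in\mathbb B$, compute
$$\Gamma_z(y)=g(X^{z\leftarrow y},U)-\sum_{y'}q_z(y')\,g(X^{z\leftarrow y'},U).$$

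Let $G$ be the average of $\Gamma$ over $L|\Omega|$ independent trials with the same $Y$. We use the Euclidean seminorm given by $\|G\|_q^2=\sum_z\sum_yq_z(y)G_z(y)^2$.

**Lemma 3.2.** *We have $|G_z(y)|\le1$ and $\langle q_z,G_z\rangle=0$. If $Y$ is a $p$-table, then*
$$\mathbb E\sum_z\langle p_z,G_z\rangle=V(p)-V(q),\qquad \mathbb E\|G\|_q^2\le2 .$$

**Proof.** The first two properties hold for every trial.

Given $\theta$ alone, $X$ is a table of the model $p^\theta=(1-\theta)q+\theta p$. The mean of $g$ is affine in the law of each cell, so
$$\frac{\mathrm d}{\mathrm d\theta}V(p^\theta)=\sum_z\sum_y(p_z-q_z)(y)\,\mathbb E[g(X^{z\leftarrow y},U)\mid\theta]=\mathbb E\Big[\sum_z\langle p_z,\Gamma_z\rangle\Bigm|\theta\Big].$$
Integrating over $\theta$ proves the identity.

For the norm bound, condition on both $Y$ and $\theta$. The cells of $X$ and the users $U$ are still independent. Put $f_z(y)=\mathbb E[g(X^{z\leftarrow y},U)\mid Y,\theta]$. Then $f_z(X_z)$ is the conditional mean of $g$ given $X_z$. After centering, these variables are projections of $g$ onto mutually orthogonal subspaces. Bessel's inequality gives
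$$\sum_z\operatorname{Var}(f_z(X_z)\mid Y,\theta)\le\operatorname{Var}(g\mid Y,\theta)\le\tfrac14 .$$

The conditional law of $X_z$ is at least $(1-\theta)q_z$ pointwise. A variance is the least mean squared distance to a constant, so each term on the left is at least $(1-\theta)\operatorname{Var}_{q_z}(f_z)$. Since $\mathbb E[\Gamma_z\mid Y,\theta]=f_z-\langle q_z,f_z\rangle$, we obtain
$$\big\|\mathbb E[\Gamma\mid Y,\theta]\big\|_q\le\frac1{2\sqrt{1-\theta}},\qquad\text{and hence}\qquad \big\|\mathbb E[\Gamma\mid Y]\big\|_q\le\int_0^1\frac{\mathrm d\theta}{2\sqrt{1-\theta}}=1 .$$

Each trial satisfies $\|\Gamma\|_q^2\le L|\Omega|/4$, and the $L|\Omega|$ trials are i.i.d. given $Y$. Therefore $\mathbb E[\|G\|_q^2\mid Y]\le1+\frac14$. ∎

### 3.3 Generalization Bound

The learner has integer parameters $n$ and $s$.

**Warm-up.** Observe $W_0=W(n)$ rounds. If every row has at least $n$ responses, set
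$$q_{1,\omega}(y)=\frac{1+\#\{\text{occurrences of $y$ among the first $n$ responses of }\omega\}}{n+|\mathbb B|}.$$
Otherwise let every $q_{1,\omega}$ be uniform.

**Epoch $r=1,2,\dots$** Let $W_1=W((s+1)L)$. The epoch starts at time $t_r=W_0+(r-1)W_1$, with model $q=q_r$ and profile $b=b_{t_r}$. Observe $W_1$ rounds. If some row has fewer than $(s+1)L$ responses in these rounds, set $q_{r+1}=q_r$. Otherwise proceed as follows.

1. Arrange the first $(s+1)L$ responses of each row into tables $Y_1,\dots,Y_{s+1}$.
2. Draw independent $q$-tables $X_1,\dots,X_s$ and user sequences $U_1,\dots,U_s$. For each candidate $a$, compute
$$\hat\Delta_a=\frac1s\sum_{j=1}^s\big(g_{a,b}(Y_j,U_j)-g_{a,b}(X_j,U_j)\big).$$
3. Choose $a^*$ maximizing $|\hat\Delta_a|$, and put $\lambda=\hat\Delta_{a^*}/4$.
4. Compute $G$ as in Section 3.2, with $g=g_{a^*,b}$ and $Y=Y_{s+1}$. Put $\bar G_\omega=\frac1L\sum_{j=1}^LG_{(\omega,j)}$, and set
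$$q_{r+1,\omega}(y)\propto q_\omega(y)\exp\big(\lambda\bar G_\omega(y)\big).$$

An epoch uses at most $2Ks+|\mathbb B|(L|\Omega|)^2$ simulations. We measure progress by
$$\Phi(q)=L\sum_\omega \mathrm{KL}(p_\omega\|q_\omega),$$
the KL divergence between a $p$-table and a $q$-table.

**Lemma 3.3.** *The models satisfy $\mathbb E\,\Phi(q_1)\le LD/n+\zeta LD$. Moreover, for every $r$,*
$$\mathbb E\,\mathrm{err}(q_r,b_{t_r})^2\le16\,\mathbb E\big[\Phi(q_r)-\Phi(q_{r+1})\big]+\frac{20d}{s}+8\zeta LD .$$

**Proof.** For the first claim, let $\tilde q$ be the warm-up estimate computed from the completed lists. If $Z$ is binomial with parameters $n$ and $x>0$, then $\mathbb E[1/(Z+1)]\le1/((n+1)x)$. Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(p_\omega\|\tilde q_\omega)\le\ln\sum_y\mathbb E\frac{p_\omega(y)^2}{\tilde q_\omega(y)}\le\ln\frac{n+|\mathbb B|}{n+1}\le\frac{|\mathbb B|-1}n .$$
We have $q_1=\tilde q$ except on an event of probability at most $\zeta$. On that event, $\Phi(q_1)\le L|\Omega|\ln|\mathbb B|\le LD$. This proves the first claim.

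For the second claim, condition on the history at the start of the epoch, including $q=q_r$ and $b=b_{t_r}$. Let $q'$ be the result of steps 1–4 applied to the completed lists. By Lemma 3.1, the resulting $Y_1,\dots,Y_{s+1}$ are independent $p$-tables.

Put $\Delta_a=V_a(b;p)-V_a(b;q)$ and $\xi=\max_a|\hat\Delta_a-\Delta_a|$. By (2) and Hoeffding's inequality,
$$\mathbb E\,\xi^2\le\int_0^\infty\min\{1,2Ke^{-sx/2}\}\,\mathrm dx=\frac{2d}s .\tag{3}$$

We have $|\lambda\bar G_\omega|\le\frac14$ and $\langle q_\omega,\bar G_\omega\rangle=0$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and then $L\bar G_\omega^2\le\sum_jG_{(\omega,j)}^2$. This gives
$$\Phi(q)-\Phi(q')=L\sum_\omega\Big(\lambda\langle p_\omega,\bar G_\omega\rangle-\ln\langle q_\omega,e^{\lambda\bar G_\omega}\rangle\Big)\ge\lambda\sum_z\langle p_z,G_z\rangle-\lambda^2\|G\|_q^2 .$$

The table $Y_{s+1}$ is independent of steps 2 and 3. Given those steps, Lemma 3.2 shows that the right side has mean at least
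$$\lambda\Delta_{a^*}-2\lambda^2=\frac{\Delta_{a^*}^2-(\hat\Delta_{a^*}-\Delta_{a^*})^2}{8}\ge\frac{\Delta_{a^*}^2-\xi^2}8 .$$
The choice of $a^*$ implies $\mathrm{err}(q,b)\le|\Delta_{a^*}|+2\xi$. Therefore
$$\mathrm{err}(q,b)^2\le2\,\mathbb E\Delta_{a^*}^2+8\,\mathbb E\xi^2\le16\,\mathbb E[\Phi(q)-\Phi(q')]+10\,\mathbb E\xi^2.\tag{4}$$

Finally, $q_{r+1}=q'$ except on an event of probability at most $\zeta$, on which $q_{r+1}=q$. Since $|\ln(q'_\omega(y)/q_\omega(y))|\le\frac12$, we have $|\Phi(q)-\Phi(q')|\le L|\Omega|/2\le LD/2$. Replacing $q'$ by $q_{r+1}$ in (4) thus costs at most $8\zeta LD$. Now use (3) and average over the history. ∎

**Theorem 3.4 (Generalization Bound for Joint Learning).** *Assume (A.1) and (A.2). Let $\epsilon\in(0,1]$ and $d\le D$. One can choose $n,s,\zeta$ and an integer $R$ such that*
$$t_R=O\!\left(\frac1\nu\left(\frac{L\sqrt{Dd}}{\epsilon^2}+\frac{\sqrt{LD\ln D}}{\epsilon}\right)\right),$$
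*with an absolute implied constant, and the following statements hold.*

1. *For every initial profile and every logging rule, including rules that use the models already learned,*
$$\frac1R\sum_{r=1}^R\mathbb E\,\mathrm{err}(q_r,b_{t_r})^2\le\epsilon^2 .$$
2. *Suppose that $(b_t,h_t)$ is stationary and $T\ge t_R$. Draw $r$ uniformly from $[R]$, run the learner on the last $t_r$ rounds of the log, and let $\hat q$ be the resulting model $q_r$. Then*
$$\mathbb E\,\mathrm{err}(\hat q,b_T)^2\le\epsilon^2 .$$

*The numbers of simulations and arithmetic operations are polynomial in $D,K,L,1/\epsilon$ and $1/\nu$.*

The proof balances the length of the warm-up, which sets the KL budget, against the number of epochs over which that budget is spread.

**Proof.** Put $A=Ld/\epsilon^2+\ln D$ and $B=LD/\epsilon^2$, so that $A\le2B$. Choose
$$s=\left\lceil\frac{60d}{\epsilon^2}\right\rceil,\qquad\zeta=\frac{\epsilon^2}{72LD},\qquad n=\left\lceil48\sqrt{AB}\right\rceil,\qquad R=\left\lceil\sqrt{B/A}\right\rceil .$$
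Then $nR\ge48B$. Sum the inequality of Lemma 3.3 over $r$, and use $\Phi\ge0$:
$$\frac1R\sum_{r=1}^R\mathbb E\,\mathrm{err}(q_r,b_{t_r})^2\le\frac{16LD}{nR}+\frac{20d}s+24\zeta LD\le\epsilon^2 .$$
This is the first statement. Under stationarity, the last $t_r$ rounds of the log have the same law as the first $t_r$ rounds. Averaging over $r$ gives the second statement.

Both $\ln(|\Omega|/\zeta)$ and $(s+1)L$ are $O(A)$. Hence $W_1=O(A/\nu)$ and $W_0=O(\sqrt{AB}/\nu)$. It follows that $t_R=O(\sqrt{AB}/\nu)$, which gives the stated bound. The running time follows from the cost of an epoch. ∎

**Corollary 3.5.** *In the setting of the second statement, simulate each candidate $s$ times from $b_T$ under $\hat q$, and choose the one with the largest average revenue. The expected regret is at most $3\epsilon$.*

**Proof.** As in (3), the largest simulation error has mean at most $\sqrt{2d/s}\le\epsilon/2$. So the largest forecast error has mean at most $3\epsilon/2$. The regret is at most twice this error. ∎

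**Remark.** Two simpler procedures help to place the theorem.

- Pinsker's inequality gives $\mathrm{err}(q,b)^2\le\Phi(q)/2$ for all profiles and all candidates. So the warm-up alone, with $n=\lceil B\rceil$, attains error $\epsilon$ from $O(LD/(\nu\epsilon^2))$ rounds. This is the two-stage rate, and it covers the case $d>D$.
- If the starting profile is fixed before the log is drawn, one can average $g_{a,b}$ over $s$ logged tables. This needs only $O(A/\nu)$ rounds. The polynomial dependence on $N$ is thus entirely the price of starting from the state in which the log ends.

## 4 Lower Bounds for Joint Learning

In this section we show that both the joint rate and the two-stage rate are optimal up to logarithms. We first construct an MCRE whose state remembers statistics of its log. We then use it against all learners, and finally against two-stage learners.

Throughout, $N\ge2$ and
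$$N_*=\frac{N}{\ln(NLT)} .$$
We assume that $N_*$ exceeds a sufficiently large absolute constant. We will give the learner a stationary log of $\bar T$ rounds, where $T\le\bar T\le NLT$. This can only help, since the learner may ignore the earliest rounds.

We use two standard facts.

**(F.1)** For every $m$, there is a code in $\{\pm1\}^m$ with at least $e^{m/8}$ words and pairwise Hamming distances at least $m/4$. This follows from greedy packing and Hoeffding's inequality.

**(F.2)** Let $w$ be uniform on such a code, and let coin $i$ take values $\pm1$ with mean $\gamma w_i$. From $k$ independent flips of prescribed coins, any guess of $w$ is correct with probability at most $8(k\gamma^2+\ln2)/m$. This is Fano's inequality, since each flip has KL divergence at most $\gamma^2$ from a fair flip.

### 4.1 Constructing an MCRE That Remembers Its Log

Let $\mathbb B=\mathbb H=\{\pm1\}$.

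**Coins.** We make $\lfloor N/2\rfloor$ of the agents *coins*. A coin receives uniformly random feedback, ignores it, and draws its behavior afresh in each round. Some coins are arranged in *blocks* of size $m\ge100$, and the rest are fair.

Fix a code $\mathcal C\subset\{\pm1\}^m$ as in (F.1). Each block has a hidden word $w\in\mathcal C$, and its $i$-th coin has mean $\gamma w_i$, where $0<\gamma\le1/40$. The hidden words are the only unknowns.

**Counters.** Put $T_1=12800\,\bar T$. Each block has a counter $(k,Z)$. Here $k<mT_1$ is the number of recorded flips, and $Z_i$ is the sum of the recorded flips of coin $i$. Thus $|Z_i|\le\lfloor k/m\rfloor+1$.

In each round the counter *restarts* spontaneously with probability $1/T_1$. It also restarts whenever $k\ge m(T_1-1)$. At a restart it erases its contents, draws $j$ uniformly from $\{0,\dots,m-1\}$, and records the current behaviors of only the first $j$ coins. In every other round it adds the current behaviors of all $m$ coins. These random choices are independent across blocks and rounds, and are part of the user variable.

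A counter has at most $mT_1(2T_1+1)^m$ states. So there is an absolute constant $c_0>0$ with the following property: if the blocks contain at most $c_0N_*$ coins in total, then they fit among the coin agents, and the vector $\sigma$ of all counters has at most $e^{N/16}$ values. We always impose this condition.

**Memory.** The other $N'=\lceil N/2\rceil$ agents store $\sigma$, using a code of length $N'$ from (F.1). Each of them copies its feedback with probability $63/64$, and otherwise does the opposite.

The feedback function $\eta$ decodes their behaviors to the nearest codeword in use, updates the counters, and encodes the result. It sends one letter to each memory agent, flipped independently with probability $1/64$ by the user variable. Neither $\eta$ nor the user distribution depends on the hidden words.

This MCRE satisfies (A.1) and (A.2) with $\ell=1$ and $\rho=\alpha=1/64$. Every joint feedback and every joint transition has positive probability. It therefore also satisfies the original assumptions of Tian et al. (2014), and has a unique stationary law.

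We compare it with an *ideal system*, in which the counters $\sigma_t$ are kept exactly instead of being decoded. The memory agents of the ideal system still receive and display noisy encodings of the counters.

**Lemma 4.1.** *For any hidden words, the stationary real and ideal systems can be coupled so that, with probability at least $1-1/(N\bar T)$, their logs agree and $b_{\bar T}$ decodes to $\sigma_{\bar T}$.*

**Proof.** Start both systems in their stationary laws at time $-NT_1-1$, and drive them with the same randomness. Each memory letter is corrupted independently with probability at most $1/32$. Decoding is correct if fewer than $N'/8$ letters are corrupted. By Hoeffding's inequality, it fails in a given round with probability at most $\exp(-2N'(3/32)^2)\le e^{-N/120}$.

If decoding never fails after the start, the two versions of a counter agree after its first spontaneous restart in rounds $-NT_1,\dots,-1$. The probability that some block has no such restart is at most $Ne^{-N}$. The total failure probability is therefore at most
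$$Ne^{-N}+(NT_1+\bar T+1)e^{-N/120}.$$
Since $\bar T\le NLT$, this is at most $1/(N\bar T)$ when $N_*$ is large enough. ∎

**Remark.** If the memory agents simply preserve one of two codewords, the same estimate shows that the stored word changes with probability at most $e^{-N/120}$ per round. This is an MCRE with constant $\nu$ and exponential mixing time.

We record two properties of the stationary ideal system at time $\bar T$.

First, the age $\lfloor k/m\rfloor$ of a counter has probabilities proportional to $(1-1/T_1)^j$ for $0\le j<T_1$. The remainder $k\bmod m$ is uniform and independent of the age. Hence
$$P(k=k')\ge\frac1{e\,mT_1}\qquad(0\le k'<mT_1).\tag{5}$$

Second, call a block *old* if $k\ge m\bar T$, so that its last restart precedes the log. The flips recorded by an old block, together with its $m$ flips in $b_{\bar T}$, make up $k+m$ flips. The log depends on the hidden word of this block only through these flips. Their likelihood is a function of the counter and the current coin behaviors, so it can be computed from the current state.

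### 4.2 Lower Bound for All Learners

A hidden word passes from unknown to known as flips accumulate. On the way, the learner must spend some time undecided about a specific word. The random restarts spread these moments over time. With $m$ blocks, there is then a constant chance that some block is undecided right now.

Give the blocks independent uniform hidden words, and set $\gamma=1/(40\sqrt{\bar T})$. Then $\gamma^2T_1=8$. Call a block *undecided* if it is old and, given its $k+m$ flips, some word has posterior probability in $[1/4,3/4]$.

**Lemma 4.2.** *In the ideal system, each block is undecided at time $\bar T$ with probability at least $1/(2400m)$, independently of the other blocks.*

**Proof.** Independence holds by construction. Consider flipping the coins of one block in cyclic order, and let $\pi_j$ be the posterior after $j$ flips. Given $k$, the posterior in the definition of an undecided block has the law of $\pi_{k+m}$. Put $j_0=m(\bar T+1)$ and $j_1=m(T_1+1)$.

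The best guess after $j$ flips is correct with probability $\mathbb E\max_w\pi_j(w)$. By (F.2),
$$\mathbb E\max_w\pi_{j_0}(w)\le16\bar T\gamma^2+\frac{8\ln2}m\le\frac1{12}.$$
Coins with means $\gamma$ and $-\gamma$ have Bhattacharyya coefficient $\sqrt{1-\gamma^2}$. A union bound over the wrong words shows that maximum likelihood errs after $j_1$ flips with probability at most $2^m\exp(-\gamma^2mT_1/8)=(2/e)^m$. Thus $\mathbb E\max_w\pi_{j_1}(w)\ge3/4$.

Define the convex, continuously differentiable function
$$\varphi(x)=\begin{cases}0,&0\le x\le1/3,\\ (x-1/3)^2/2,&1/3\le x\le2/3,\\ (x-1/2)/3,&2/3\le x\le1,\end{cases}$$
and put $\Psi_j=\sum_w\varphi(\pi_j(w))$. We have $\max\{0,(x-1/2)/3\}\le\varphi(x)\le x^2/2$. The two estimates above therefore give
$$\mathbb E\Psi_{j_0}\le\frac1{24},\qquad\mathbb E\Psi_{j_1}\ge\frac1{12}.\tag{6}$$

Each $\pi_j(w)$ is a martingale, and Bayes' rule gives
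$$|\pi_{j+1}(w)-\pi_j(w)|\le\frac{2\gamma}{1-\gamma}\pi_j(w)\le3\gamma\,\pi_j(w)<\frac1{12}.$$
If $\pi_j(w)\notin[1/4,3/4]$, the next step stays in an interval where $\varphi$ is affine. Such a word contributes zero expected increase to $\Psi_j$. Any other word contributes at most $\frac92\gamma^2\pi_j(w)^2$, since $\varphi'$ is $1$-Lipschitz.

Let $\mathcal E_j$ be the event that some $\pi_j(w)$ lies in $[1/4,3/4]$. We have shown that $\mathbb E[\Psi_{j+1}-\Psi_j]\le\frac92\gamma^2P(\mathcal E_j)$. By (6),
$$\sum_{j=j_0}^{j_1-1}P(\mathcal E_j)\ge\frac1{108\gamma^2}.$$
The old values of $k$ correspond exactly to $j_0\le k+m<j_1$. By (5), the block is undecided with probability at least $1/(108\,e\,m\gamma^2T_1)\ge1/(2400m)$. ∎

We next turn guesses about several blocks into one bounded revenue. Take at most $J$ distinct blocks, with hidden words $w_j$. For each of them choose a word $v_j\in\mathcal C$ and a sign $a_j$. Call $a_j$ *correct* if it is $+1$ when $v_j=w_j$, and $-1$ otherwise.

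Let $x_{j,t}\in\{\pm1\}^m$ be the behaviors of block $j$ at $t$ rounds after the start. Put $\tau=(JmL)^{-1/2}$ and $\psi=\arctan(\gamma\tan\tau)$, and define
$$r_a=\frac12+\frac12\sin\left(\sum_ja_j\sum_{t=1}^L\Big(\tau\langle v_j,x_{j,t}\rangle-\frac{3m\psi}4\Big)\right).\tag{7}$$

**Lemma 4.3.** *Let $\gamma>0$ be any bias with $\gamma\sqrt{JmL}\le1/40$. The mean of $r_a$ falls short of the mean for the all-correct signs by at least $\frac\gamma{16}\sqrt{mL/J}$ times the number of incorrect signs.*

**Proof.** A flip $x$ with mean $\pm\gamma$ has $\mathbb Ee^{\mathrm i\tau x}=\cos\tau\pm\mathrm i\gamma\sin\tau$. This number has argument $\pm\psi$. Its modulus does not depend on the sign and is at least $\cos\tau$. Multiplying over the independent flips gives
$$\mathbb E\,r_a=\frac12+\frac\kappa2\sin\Big(\sum_ja_j\mu_j\Big),\qquad\mu_j=\psi L\Big(\langle v_j,w_j\rangle-\frac{3m}4\Big).$$
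Here $\kappa$ does not depend on $a$, and $\kappa\ge(\cos\tau)^{1/\tau^2}\ge\frac12$.

Distinct words have inner product at most $m/2$. So the correct sign is the sign of $\mu_j$, and $\psi Lm/4\le|\mu_j|\le7\psi Lm/4$. Since $\tau\le1/10$, we have $\gamma\tau\le\psi\le2\gamma\tau$. Hence $\sum_j|\mu_j|\le\frac72\gamma\sqrt{JmL}<1$.

On $[-1,1]$, the sine has slope at least $\frac12$. Correcting one sign raises its argument by $2|\mu_j|$. It therefore raises the mean by at least $|\mu_j|/4\ge\gamma\tau Lm/16$, as claimed. ∎

**Theorem 4.4 (Lower Bound for All Learners).** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$ and $N_*\ge C$. Then there exist a feedback function, a user distribution, $K$ candidates, and a finite family of behavior models, all known to the learner, such that every learner with a stationary log of $T$ rounds has expected regret at least*
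$$c\,\min\left\{1,\ \left(\frac{L\sqrt{N_*\min\{\ln K,N_*\}}}{T}\right)^{1/2}\right\}$$
*for some model in the family. Every system in the family is binary and satisfies (A.1) and (A.2) with $\ell=1$ and $\rho=\alpha=1/64$.*

**Proof.** Choose
$$J=\min\big\{\lfloor\log_2K\rfloor,\lfloor c_0N_*/10^4\rfloor\big\},\qquad m=\big\lfloor\sqrt{c_0N_*/J}\big\rfloor,\qquad\bar T=\max\{T,JmL\}.$$
Use $J$ groups of $m$ blocks each. Then $m\ge100$, the blocks contain $Jm^2\le c_0N_*$ coins, and $\bar T\le NLT$. With $\gamma=1/(40\sqrt{\bar T})$, both Lemma 4.2 and Lemma 4.3 apply.

There is one candidate for each $a\in\{\pm1\}^J$, with repetitions if $2^J<K$. All candidates use the feedback function $\eta$. Their revenues are defined from the starting profile as follows. Decode the counters, and call a group *active* if it contains an undecided block. In each active group $j$, take the first such block and the first word $v_j$ whose posterior lies in $[1/4,3/4]$. The revenue is (7), with the sum over the active groups. This rule does not depend on the hidden words.

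Work first in the ideal system, with the true counters and uniform hidden words. Reveal to the learner all user variables and memory noise, the flips recorded in the counters at time $0$, and all flips at times $0,\dots,\bar T$. This information determines the log, the active groups and the words $v_j$.

Blocks are independent. For an old block, the revealed flips are exactly its $k+m$ flips. So in each active group, the event $w_j=v_j$ has conditional probability in $[1/4,3/4]$. Whatever the learner chooses, its sign for that group is incorrect with conditional probability at least $1/4$.

By Lemma 4.2, each group is active with probability at least $c_1=1-e^{-1/2400}$. By Lemma 4.3, the expected regret is at least
$$\frac{c_1J}4\cdot\frac\gamma{16}\sqrt{\frac{mL}J}=\frac{c_1}{2560}\sqrt{\frac{JmL}{\bar T}} .$$
By Lemma 4.1, passing to the real system loses at most $1/(N\bar T)$. This is less than half of the bound when $C$ is large.

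Finally, $JmL/\bar T=\min\{1,JmL/T\}$ and $Jm\ge\frac12\sqrt{c_0N_*J}$. Also, $J$ is at least a constant multiple of $\min\{\ln K,N_*\}$. The claimed bound thus holds on average over the hidden words, and hence for some choice of them. ∎

### 4.3 Lower Bound for Two-Stage Learners

A *two-stage learner* knows $\eta$, the user distribution and $L$. From the log it produces a probability law $\hat Q$ for the next $L$ rounds under $\eta$, without looking at the revenue functions. It then forecasts each revenue by its mean under $\hat Q$, and chooses a candidate with the largest forecast.

The law $\hat Q$ may be arbitrary and randomized. So the definition covers ERM and maximum likelihood over any model class, Bayesian prediction, and resampling of the log.

**Theorem 4.5 (Lower Bound for Two-Stage Learners).** *There are absolute constants $c,C>0$ such that, if $N_*\ge C$, there exist $\eta$ and a user distribution with the following property. For every two-stage learner with a stationary log of $T$ rounds, there is a behavior model, satisfying the same assumptions as in Theorem 4.4, for which:*

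1. *some fixed candidate has expected absolute forecast error at least $c\min\{1,\sqrt{LN_*/T}\}$;*
2. *on some fixed pair of candidates, the expected regret is at least $c\min\{1,LN_*/T\}$.*

The candidates may depend on the learner and the model, but they are fixed before the log is drawn. Theorem 3.4 applies to the same instances.

**Proof.** Use a single block of size $m=\lfloor c_0N_*\rfloor$. Put
$$\bar T=\max\{T,mL\},\qquad\gamma^2=\frac1{40(T_1+1)},\qquad\delta=\frac{\gamma\sqrt{mL}}{32}.$$
Then $\delta$ is at least a constant multiple of $\min\{1,\sqrt{LN_*/T}\}$.

Let $P_w$ be the law of the block's behaviors over the next $L$ rounds when its hidden word is $w$. Apply Lemma 4.3 with $J=1$ and $v_1=w$. Since $r_{+1}+r_{-1}=1$, the mean of $r_{+1}$ is at least $\frac12+\delta$ under $P_w$. Under any other $P_{w'}$, it is at most $\frac12-\delta$. Hence the total variation distances satisfy
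$$\mathrm{TV}(P_w,P_{w'})\ge2\delta\qquad(w\ne w').\tag{8}$$

Work in the ideal system. Let $\Xi$ consist of the counter and the block's behaviors at time $\bar T$. By (5), the block is old with probability at least $1/3$. On that event, the likelihood of its $k+m$ flips depends on them only through $\Xi$. So the conditional law of the log given $\Xi$ does not depend on $w$.

Restrict $\hat Q$ to the future behaviors of the block, and let $\bar Q_\Xi=\mathbb E[\hat Q\mid\Xi]$. For an old block, this is a function of $\Xi$ that does not depend on $w$.

If $\mathrm{TV}(\bar Q_\Xi,P_w)<\delta$, then by (8) the word whose law is nearest to $\bar Q_\Xi$ is $w$. For uniform $w$ and each old value of $k$, fact (F.2) bounds the probability of this event by $1/5+8\ln2/m<1/2$. There is therefore a fixed word $w$ for which the event
$$\mathcal E=\{\text{the block is old and }\mathrm{TV}(\bar Q_\Xi,P_w)\ge\delta\}$$
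has probability at least $1/6$. Take the model with this hidden word. The event $\mathcal E$ is determined by $\Xi$, which a revenue function can read from the starting profile.

Both candidates use $\eta$ and have revenue zero outside $\mathcal E$. On $\mathcal E$, the revenue of the first candidate is the indicator of
$$\mathcal Y_\Xi=\{y:\bar Q_\Xi(y)>P_w(y)\}.$$
Its signed forecast error is $F=\hat Q(\mathcal Y_\Xi)-P_w(\mathcal Y_\Xi)$. On $\mathcal E$, we have $\mathbb E[F\mid\Xi]=\mathrm{TV}(\bar Q_\Xi,P_w)\ge\delta$. So the expected absolute error is at least $\delta/6$.

On $\mathcal E$, the second candidate has the sure revenue $P_w(\mathcal Y_\Xi)+\delta/2$, which is at most $1$. It is better than the first candidate by $\delta/2$, but the learner prefers the first whenever $F>\delta/2$. Since $F\le1$ and $\mathbb E[F\mid\Xi]\ge\delta$, this has conditional probability at least $\delta/2$. The expected regret is therefore at least $\delta^2/24$.

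Passing to the real system loses at most $1/(N\bar T)$ in each bound. As $\delta^2$ is at least a constant multiple of $1/\bar T$, this loss is less than half of either bound when $C$ is large. ∎

## 5 Conclusion and Future Work

We have determined, up to logarithmic factors, how many logged rounds a platform needs in order to choose its next mechanism when the joint behavior of its agents need not mix. The answer is governed by the geometric mean of the number of agents and the logarithm of the number of candidates. A polynomial-time learner attains it by correcting the behavior model against the candidates, and no two-stage learner can match it when $\log K$ is much smaller than $N$.

Several questions remain. We have not optimized the dependence on the parameters of a single agent, and logarithmic gaps separate the bounds. Our mechanisms for the lower bounds are artificial, so specific families such as generalized second-price auctions may admit better rates. It would also be useful to treat continuous behavior spaces and agents with hidden states, where response tables cannot be read directly from the log.

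**Table 1: Notations**

| Notation | Meaning |
|---|---|
| $N,\ \mathbb B,\ \mathbb H$ | Number of agents; behavior and feedback spaces of one agent |
| $u_t,\ b_t,\ h_t$ | User, behavior profile and feedback in round $t$ |
| $\Omega,\ D$ | Set of rows; number of free parameters |
| $p,\ q$ | True behavior model; another behavior model |
| $\nu$ | Lower bound on the rate of visits to each row |
| $T,\ L,\ K,\ d$ | Log length; horizon; number of candidates; $\ln(2eK)$ |
| $V_a(b;q)$ | Expected revenue of candidate $a$ from profile $b$ under $q$ |
| $g_{a,b}(X,U)$ | Revenue of one simulation with table $X$ and users $U$ |
| $G,\ \Phi$ | Integrated gradient; KL divergence between tables |
| $W_0,\ W_1,\ t_r$ | Warm-up length; epoch length; start of epoch $r$ |
| $N_*,\ \bar T,\ T_1$ | $N/\ln(NLT)$; enlarged log length; maximal lifetime of a counter |
| $m,\ J,\ \gamma,\ \mathcal C$ | Block size; number of groups; coin bias; code of hidden words |
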